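# A SHORT PROOF OF SHAPIRO'S CRITERION FOR UNIFORM QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

We consider the composition of a real-valued, convex, positively homogeneous function with a twice continuously differentiable mapping that vanishes at a stationary point. Shapiro (2003) showed that, under nondegeneracy and strict complementarity, such a function has uniform quadratic growth if and only if the Hessian of the Lagrangian is positive definite on the tangent space of the active manifold. We give a short proof of this theorem which uses only Taylor's formula and basic facts about convex sets. Under the same assumptions, the proof also identifies the supremum of the admissible growth constants.

*MSC subject classification.* Primary: 90C31. Secondary: 49J52, 90C30.
*Key words.* Decomposable functions, uniform quadratic growth, strict complementarity, second-order conditions.

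**1. Introduction.** Stability of a local minimizer is often deduced from a quadratic growth estimate whose constants survive perturbation of the data. For nonsmooth problems, such estimates are usually obtained from a second-order calculus developed for the purpose. In this paper we look at a case where no such calculus is needed.

Let $\mathcal O\subset\mathbb R^n$ be an open neighborhood of a point $\bar x$, and let

$$f(x)=f(\bar x)+g(F(x)),\qquad x\in\mathcal O. \tag{1.1}$$

We assume throughout that $F\colon\mathcal O\to\mathbb R^m$ is twice continuously differentiable, that $F(\bar x)=0$, and that $g\colon\mathbb R^m\to\mathbb R$ is convex and positively homogeneous. These are the real-valued *decomposable* functions of Shapiro (2003). Finite maxima of smooth functions and the largest eigenvalue of a symmetric matrix are examples.

A *smooth parameterization* of $F$ is a twice continuously differentiable mapping $\mathcal F(x,u)$, with $u$ ranging over an open subset of a finite dimensional space, such that $\mathcal F(\cdot,u_0)=F$. Put $\varphi(x,u):=g(\mathcal F(x,u))$. A point $\hat x$ is *stationary* for $\varphi(\cdot,u)$ if it has a *multiplier*, that is, a vector $\hat\lambda$ such that

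$$\hat\lambda\in\partial g(\mathcal F(\hat x,u)),\qquad [D_x\mathcal F(\hat x,u)]^*\hat\lambda=0. \tag{1.2}$$

DEFINITION 1.1 (Bonnans and Shapiro 2000; Shapiro 2003, Definition 5.1). The *uniform quadratic growth* condition holds at a stationary point $\bar x$ of $f$ if every smooth parameterization admits a constant $c>0$ and neighborhoods $\mathcal X$ of $\bar x$ and $\mathcal U$ of $u_0$ such that

$$\varphi(x,u)\ge\varphi(\hat x,u)+c\|x-\hat x\|^2 \tag{1.3}$$

whenever $u\in\mathcal U$, $x,\hat x\in\mathcal X$, and $\hat x$ is stationary for $\varphi(\cdot,u)$.

The main theorem of Shapiro (2003), Theorem 5.2, characterizes this property by a second-order condition, assuming nondegeneracy and strict complementarity. Its necessity part rests on no-gap optimality conditions, which are obtained from parabolic regularity and conic duality. Its sufficiency part is a contradiction argument modeled on Bonnans and Shapiro (2000, Theorem 5.27). One expansion shows that a limiting direction has nonpositive curvature, a second shows that this direction is critical, and the critical cone is identified with the tangent space of the active manifold.

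Later work concerns wider classes of functions, mainly under linear (tilt) perturbations. For partly smooth functions, the equivalence of ordinary and uniform quadratic growth under such perturbations follows from Lewis and Zhang (2013) and Drusvyatskiy and Lewis (2013); see Liu (2026, Lemma 4.13). Another route is the calculus of strict second subderivatives, developed by Hang and Sarabi (2022) for polyhedral $g$ and by Ouyang and Milzarek (2023a, b) for decomposable functions. The lower estimate in Ouyang and Milzarek (2023a, Theorem 3.8) is the closest of these results to our argument.

We prove Shapiro's theorem in full, for arbitrary smooth parameterizations, without any of this theory. We keep his contradiction framework, but test the growth inequality with a *shifted* multiplier $\lambda+tv$, where $t$ is the step length and $v$ is an arbitrary direction parallel to $\partial g(0)$. A single Taylor expansion then gives both the tangency of the limiting direction and the bound on its curvature. Shifting a multiplier is an old device: it underlies the augmented Lagrangian (Hestenes 1969; see also Rockafellar 2023) and the conjugacy of second-order difference quotients (Rockafellar and Wets 1998, Chapter 13). Because we leave $v$ free, we need neither a penalty parameter nor the Finsler–Debreu lemma (Debreu 1952) that accompanies augmented Lagrangian arguments. For necessity we evaluate $f$ along one parabola, a classical technique (Ben-Tal and Zowe 1982).

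The norm is Euclidean, $A^*$ is the adjoint of a linear mapping $A$, and $L^\perp$ is the orthogonal complement of a linear space $L$. We write $\operatorname{ri}C$ for the relative interior of a convex set $C$.

**2. Optimality conditions.** This section states the hypotheses of the theorem. We use two textbook facts (Rockafellar 1970, §§13 and 23, and Theorem 6.6). First, the set $C:=\partial g(0)$ is nonempty, convex and compact, and

$$g(y)=\max_{\lambda\in C}\lambda^Ty,\qquad \partial g(y)=\{\lambda\in C\colon\lambda^Ty=g(y)\}. \tag{2.1}$$

In particular, $g$ is Lipschitz continuous. Second, a linear mapping carries the relative interior of a convex set onto the relative interior of its image.

Let $A:=DF(\bar x)$, and let $L$ be the space of vectors orthogonal to $C-C$. Thus $L^\perp$ is the linear space parallel to the affine hull of $C$, and

$$g(y)=\lambda^Ty\qquad\text{for all }y\in L,\ \lambda\in C. \tag{2.2}$$

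The directional derivative of $f$ at $\bar x$ is $h\mapsto g(Ah)$, so $\partial f(\bar x)=A^*C$. The *nondegeneracy* and *strict complementarity* conditions are, respectively,

$$A\mathbb R^n+L=\mathbb R^m\qquad\text{and}\qquad 0\in\operatorname{ri}\partial f(\bar x). \tag{2.3}$$

Suppose that they hold. Since $\operatorname{ri}(A^*C)=A^*(\operatorname{ri}C)$, there is $\bar\lambda\in\operatorname{ri}C$ with $A^*\bar\lambda=0$. If also $\lambda\in C$ and $A^*\lambda=0$, then $\lambda-\bar\lambda$ is orthogonal to both $A\mathbb R^n$ and $L$, and hence is zero. Therefore

$$\{\lambda\in C\colon A^*\lambda=0\}=\{\bar\lambda\},\qquad\bar\lambda\in\operatorname{ri}C. \tag{2.4}$$

Define

$$T:=\{h\in\mathbb R^n\colon Ah\in L\},\qquad q(h):=\tfrac12\bar\lambda^TD^2F(\bar x)(h,h),$$

$$\kappa:=\inf\{q(h)\colon h\in T,\ \|h\|=1\},$$

with $\kappa=+\infty$ if $T=\{0\}$. The space $T$ is the tangent space at $\bar x$ to the active manifold $F^{-1}(L)$, although the proof does not use this. The second-order condition of Shapiro (2003, (4.18)) is

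$$q(h)>0\qquad\text{for all }h\in T\setminus\{0\}. \tag{2.5}$$

By compactness of the unit sphere, it is equivalent to $\kappa>0$.

**3. Perturbation analysis.** The last assertion of the following result is Theorem 5.2 of Shapiro (2003).

THEOREM 3.1. *Let $f$ be as in* (1.1), *and suppose that the nondegeneracy and strict complementarity conditions* (2.3) *hold. Let $c\in\mathbb R$.*

(i) *If $c<\kappa$, then every smooth parameterization admits neighborhoods $\mathcal X$ and $\mathcal U$ on which* (1.3) *holds with the constant $c$.*

(ii) *If $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for all $x$ near $\bar x$, then $c\le\kappa$.*

*In particular, uniform quadratic growth holds at $\bar x$ if and only if* (2.5) *holds.*

PROOF. (i) Suppose that no such neighborhoods exist. Then there are parameters $u_k\to u_0$, stationary points $x_k\to\bar x$ of $\varphi(\cdot,u_k)$ with multipliers $\lambda_k$, positive numbers $t_k\to0$, and unit vectors $h_k$ such that

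$$g(z_k)-g(y_k)<ct_k^2,\qquad\text{where }y_k:=\mathcal F(x_k,u_k),\quad z_k:=\mathcal F(x_k+t_kh_k,u_k).$$

Put $A_k:=D_x\mathcal F(x_k,u_k)$, so that $A_k\to A$ and $A_k^*\lambda_k=0$. Along a subsequence, $h_k$ tends to a unit vector $h$ and $\lambda_k$ converges in $C$. By (2.4), the limit of $\lambda_k$ is $\bar\lambda$.

Fix any $v\in L^\perp$. The points $\lambda_k\pm t_kv$ lie in the affine hull of $C$ and tend to $\bar\lambda\in\operatorname{ri}C$, so they belong to $C$ for large $k$. Since $\lambda_k$ maximizes $\lambda^Ty_k$ over $C$, this forces $v^Ty_k=0$, and hence $g(y_k)=(\lambda_k+t_kv)^Ty_k$. By (2.1), Taylor's formula, and $A_k^*\lambda_k=0$,

$$\begin{aligned}
ct_k^2>g(z_k)-g(y_k)&\ge(\lambda_k+t_kv)^T(z_k-y_k)\\
&=(\lambda_k+t_kv)^T\big[t_kA_kh_k+\tfrac12t_k^2D^2F(\bar x)(h,h)+o(t_k^2)\big]\\
&=t_k^2\big[v^TAh+q(h)\big]+o(t_k^2).
\end{aligned}$$

Consequently,

$$v^TAh+q(h)\le c\qquad\text{for all }v\in L^\perp. \tag{3.1}$$

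A linear function that is bounded above on $L^\perp$ vanishes there, so $Ah\in L$, that is, $h\in T$. Then (3.1) gives $\kappa\le q(h)\le c$, a contradiction.

(ii) Let $h\in T$ be a unit vector. By nondegeneracy, there is $w\in\mathbb R^n$ such that $\ell:=Aw+\tfrac12D^2F(\bar x)(h,h)$ lies in $L$. For $x(t):=\bar x+th+t^2w$ we have $F(x(t))=tAh+t^2\ell+o(t^2)$, and $tAh+t^2\ell\in L$. Lipschitz continuity of $g$, (2.2), and $A^*\bar\lambda=0$ give

$$f(x(t))-f(\bar x)=\bar\lambda^T(tAh+t^2\ell)+o(t^2)=t^2q(h)+o(t^2).$$

Since $\|x(t)-\bar x\|^2=t^2+o(t^2)$, it follows that $c\le q(h)$. Hence $c\le\kappa$.

Finally, if $\kappa>0$, then (i) with any $c\in(0,\kappa)$ gives uniform quadratic growth. Conversely, uniform quadratic growth for $\mathcal F(x,u):=F(x)$ and $\hat x=\bar x$ gives the hypothesis of (ii) with some $c>0$, so $\kappa>0$. □

REMARK 3.1. Theorem 3.1 shows that the supremum of the admissible constants in (1.3) is $\kappa$, whatever the parameterization. The supremum need not be attained, as $g(y)=y$, $F(x)=x^2-x^3$, $\bar x=0$ shows.

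REMARK 3.2. The proof of (i) uses (2.3) only to know that the multiplier is unique and can be shifted. Suppose, instead of (2.3), that $\bar x$ has a unique multiplier $\bar\lambda$, and that $W\subset\mathbb R^m$ is a linear space such that $\lambda+v\in C$ for all $\lambda\in C$ near $\bar\lambda$ and all small $v\in W$. With $W$ in place of $L^\perp$, the same proof gives uniform quadratic growth whenever $q$ is positive definite on $\{h\colon Ah\in W^\perp\}$.

The choice $W=\{0\}$ is always allowed, and recovers the observation that closes Shapiro (2003). If $C$ is polyhedral, it coincides near $\bar\lambda$ with a translate of its tangent cone, so $W$ may be taken to be the lineality space of that cone. For a finite maximum of smooth functions, this yields the strong second-order sufficient condition familiar from Robinson (1980).

We have not used Theorem 5.1 of Shapiro (2003), which is stated there without proof. The following example shows that its Lipschitz estimate needs more than a unique multiplier and the second-order sufficient condition.

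EXAMPLE 3.1. Let $g(y):=(y_1^2+y_2^2)^{1/2}-y_1+y_3$ and $\mathcal F(x,u):=(x,u,x^2/2)$, with $x,u\in\mathbb R$ and $\bar x=u_0=0$. Then

$$C=\{(\lambda_1,\lambda_2,1)\colon(\lambda_1+1)^2+\lambda_2^2\le1\}.$$

The only multiplier is $\bar\lambda=(0,0,1)$, and $q(h)=h^2/2$. Strict complementarity fails, but uniform quadratic growth holds by Remark 3.2. The function $\varphi(\cdot,u)$ is strongly convex, and its minimizer $\hat x(u)$ tends to $0$ as $u\to0$ because $\hat x(u)^2/2\le\varphi(\hat x(u),u)\le\varphi(0,u)=|u|$. For $u\ne0$, this minimizer solves $x/(x^2+u^2)^{1/2}=1-x$. The left-hand side therefore tends to $1$, and so $\hat x(u)/|u|\to\infty$ as $u\to0$.
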